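# Strategyproof and Pareto Optimal Committees under the 'Best' Set Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider electing $k$ out of $m$ alternatives when agents have strict rankings and each agent cares only about her best elected alternative. For $m\ge 6k-2$ and any number of agents, we characterize the deterministic rules that are strategyproof and Pareto optimal. They are the rules that elect as many first choices as possible and never let an agent whose first choice loses affect the outcome. Every such rule has a set of at most $k$ agents of whom at least one always gets her first choice. Unlike in single-winner voting, there need not be a dictator: with enough agents, $k/2$ of them may be required. Nevertheless, when roles are assigned uniformly at random, all these rules coincide with random serial dictatorship on every profile with at least $k$ distinct first choices. For infinitely many $k$, the characterization fails at $m=(3k+1)/2$.

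## 1 Introduction

Pareto optimality and strategyproofness are two basic requirements on a voting rule. In single-winner voting, their joint effect is completely understood: with strict preferences over three or more alternatives, only dictatorships satisfy both (Gibbard, 1973; Satterthwaite, 1975). In multiwinner voting, the answer depends on how preferences over alternatives are extended to committees.

Aziz, Lang, and Monnot (2018) study Pareto optimality under five set extensions. Their strategyproof algorithms are serial dictatorships. They point out that these favour the first agent, observe that a natural attempt to share power is manipulable, and propose the study of random serial dictatorship for committees. This leaves open what the other strategyproof and Pareto optimal rules are, and whether any of them is fairer.

We answer these questions for the *'best'* extension, the one extension for which they give no strategyproofness result. Under it, an agent evaluates a committee by her favourite member. This is the model behind Chamberlin–Courant representation, the choice of a menu, and the location of several facilities. It combines features of public and private goods, since an agent may be able to change $k-1$ members of the committee without affecting her own welfare. The usual monotonicity arguments therefore do not apply.

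**Contributions.** Our main result is a Gibbard–Satterthwaite theorem for this model. For strict preferences and $m\ge 6k-2$, the strategyproof and Pareto optimal rules are exactly the *quorum rules* of Section 4. We do not assume anonymity, neutrality, non-bossiness, or dependence on first choices only. We then determine, up to a factor of two, how many agents are needed to play the part of the dictator. We also show that all quorum rules give the same lottery when roles are assigned at random. Table 1 summarizes the results.

| Question | Answer | Assumptions |
|---|---|---|
| Which rules are there? | Quorum rules (Th. 1) | $m\ge 6k-2$ |
| What do random roles give? | Random serial dictatorship (Th. 1, 2) | $m\ge 6k-2$, at least $k$ distinct first choices |
| How small is the smallest set in which someone always gets her first choice? | At most $k$ (Th. 1, 3) | $m\ge 6k-2$ |
| | Can be at least $k/2$ (Th. 4) | $m\ge k+2$, at least $k(\lfloor k/2\rfloor+1)$ agents |
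| Are there other rules for smaller $m$? | Yes (Th. 5) | $m=(3k+1)/2$, $k=5,9,13,\dots$, with $k+1$ agents |

*Table 1: Deterministic strategyproof and Pareto optimal rules under the 'best' extension, for strict preferences.*

## 2 Related Work

A first line of work extends the Gibbard–Satterthwaite theorem to sets. When agents care about every member of a fixed-size committee, the conclusion is again dictatorship (Özyurt and Sanver, 2008; Reffgen, 2011). Separable preferences are treated by Barberà, Massó, and Neme (2005) and by Reffgen and Svensson (2012). Duggan and Schwartz (2000) obtain an agent whose first choice is always selected, but they require strategyproofness for both optimists and pessimists. Our agents are optimists only, and Theorem 4 shows that no such agent need exist.

A second line concerns locating several facilities, where the 'best' extension is standard but preferences are single-peaked or metric. It includes characterizations for two facilities (Miyagawa, 2001) and impossibilities for anonymous rules (Fotakis and Tzamos, 2014; Walsh, 2020). We are not aware of an earlier characterization for unrestricted rankings.

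Theorem 2 has a counterpart in house allocation. There, random serial dictatorship equals top trading cycles from random endowments (Abdulkadiroğlu and Sönmez, 1998). Bade (2020) extends this equivalence to all efficient, strategyproof, and non-bossy mechanisms.

We borrow several techniques. Option sets come from Barberà and Peleg (1990), and induction by merging two agents from Sen (2001). The parity argument in Theorem 3 resembles one of Alon et al. (2011). Theorem 4 uses a partition of the Boolean cube into subcubes. Such partitions are known to be more general than decision trees (Kothari, Racicot-Desloges, and Santha, 2015; Ambainis, Kokainis, and Kothari, 2016). The one we use was suggested by the pointer constructions of Benjamini, Schramm, and Wilson (2005). All proofs below are self-contained.

## 3 Setup

There is a set $N=\{1,\dots,n\}$ of agents and a set $A$ of $m$ alternatives. A *committee* is a subset of $A$ of size $k\ge1$. A *ballot* is a strict ranking of $A$, and a *profile* $P=(P_1,\dots,P_n)$ has one ballot per agent. A *rule* $f$ maps each profile to a committee.

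The first alternative of $P_i$ is the *top* $t_i$ of agent $i$. The set of tops is $T(P)$, and all other alternatives are *non-tops*. Agent $i$ is *satisfied* at $P$ if $t_i\in f(P)$, and *unsatisfied* otherwise.

An agent is *represented* in a committee by her best member of it. Under the 'best' extension, she compares committees by comparing her representatives. A committee is *efficient* (Pareto optimal) if no committee is weakly better for all agents and strictly better for some. A rule is efficient if it always returns an efficient committee. It is *strategyproof* if no agent can obtain a better representative by changing her ballot.

The *option set* of agent $i$ at $P$ is
$$O_i=\bigcup_{R} f(R,P_{-i}),$$
where $R$ ranges over all ballots. It does not depend on $P_i$. We use the following fact throughout: under a strategyproof rule, each agent is represented by her best alternative in $O_i$. Agent $i$ is *powerless* at $P$ if $|O_i|=k$, that is, if no change of her ballot changes the committee.

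**Remark 1.** Aziz et al. define strategyproofness by the stronger requirement that the truthful committee be weakly better under the responsive extension. If $n\ge k\ge2$ and $m>k$, this is incompatible with efficiency in our sense. Let all agents have top $a$, and let $k$ of them have distinct second choices. An agent with second choice $b$ gets both $a$ and $b$ elected by reporting $b$ first. The truthful committee would therefore need $k+1$ members.

## 4 Quorum Rules

**Definition 1.** A rule $f$ is a *quorum rule* if the following hold at every profile $P$.

- **(Q1)** If $|T(P)|\le k$, then $T(P)\subseteq f(P)$. Otherwise $f(P)\subseteq T(P)$.
- **(Q2)** Every unsatisfied agent is powerless.

Under (Q2), the unsatisfied agents cannot change the committee even jointly. Indeed, if they change their ballots one at a time, those who have not yet done so remain unsatisfied. The ballots of the satisfied agents thus *force* the committee: it is elected whatever the others report.

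*Serial dictatorship* (SD) goes through the agents in a fixed order and elects their tops until $k$ distinct alternatives are elected. Any seats left over are filled in a fixed way. It is a quorum rule, since an unsatisfied agent is never reached. Other quorum rules have no first agent.

**Example 1.** Let $k=2$, $n=3$, and $m\ge 4$, and fix $a\in A$. If there are at most two tops, elect them. Otherwise, elect all tops except
$$t_2\ \text{ if } t_1=a,\qquad t_1\ \text{ if } t_2=a,\qquad t_3\ \text{ if } a\notin\{t_1,t_2\}.$$
This is a quorum rule, and each agent is unsatisfied at some profile.

## 5 Pareto Optimality and Strategyproofness

**Theorem 1.** *Let $m\ge 6k-2$. A rule is strategyproof and efficient if and only if it is a quorum rule.*

Sufficiency holds for every $m$. A satisfied agent has nothing to gain, and an unsatisfied agent can change nothing. By (Q1), either everyone is satisfied or every elected alternative is someone's top, so there is no Pareto improvement.

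The rest of this section proves necessity. We begin with a consequence of efficiency.

**Lemma 1.** *Suppose an efficient committee leaves some agent unsatisfied and contains a non-top $x$. Then $x$ represents at least two agents. Moreover, for every $y\ne x$, one of the agents it represents prefers $x$ to $y$.*

*Proof.* If $x$ represents nobody, replacing it by the top of an unsatisfied agent is a Pareto improvement. So $x$ represents some agent $i$. If all agents represented by $x$ prefer $y$, then $y$ is not elected, and replacing $x$ by $y$ is a Pareto improvement. This proves the second statement. Taking $y=t_i$ gives the first. ∎

### 5.1 A minimal counterexample

Fix $A$ and $k$ with $m\ge 6k-2$. Suppose that some strategyproof and efficient rule $f$ violates (Q2), and choose one with $n$ minimal. Efficiency satisfies everyone when there are at most $k$ tops, so $n>k$. Call a profile *critical* if some unsatisfied agent is not powerless.

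**Lemma 2.** *At a critical profile, no agent is powerless, and $t_j\in O_i$ for all $i\neq j$.*

*Proof.* We first show that if $j$ is not powerless at a profile $P$, then $t_j\in O_i$ for every $i\ne j$.

Define a rule $g$ for $N\setminus\{i\}$ by giving $i$ a copy of $j$'s ballot and applying $f$. This rule is efficient, and no agent other than $j$ can manipulate it. Neither can $j$: if the two copies of her ballot are changed one at a time, each change is weakly worse according to her true ballot. By minimality, $g$ satisfies (Q2).

Let $a\in O_j$, and let $R$ be a ballot with top $a$. Then $f$ elects $a$ when $j$ reports $R$, and hence also when both $j$ and $i$ report $R$. So the option set of $j$ under $g$ at $P_{-i}$ contains $O_j$, and $j$ is not powerless under $g$. By (Q2), she is satisfied under $g$. In other words, $f$ elects $t_j$ when $i$ reports $P_j$. Thus $t_j\in O_i$.

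Now let $P$ be critical, and let $j$ be unsatisfied and not powerless. Every other agent's option set contains the $k+1$ alternatives of $f(P)\cup\{t_j\}$. So no agent is powerless, and the first part applies to all pairs. ∎

In particular, an unsatisfied agent at a critical profile shares her top with nobody.

A *move* at a critical profile is a change of ballot by an unsatisfied agent $i$ such that her new top lies outside $O_i$. For instance, she may keep her top and reorder the rest. After a move, she is still unsatisfied and the profile is still critical. Moves therefore preserve both the number $q$ of tops and the set $I$ of agents whose top is not shared. Note that $|I|\le q$.

**Lemma 3.** *At a critical profile, $q\le 2k$.*

*Proof.* Fix a cyclic permutation $\sigma$ of the tops. While some unsatisfied agent $i$ does not rank $\sigma(t_i)$ second, let her move to a ballot beginning $t_i,\sigma(t_i)$. No agent moves twice, so the process ends. At the end, if a top $t$ is not elected, then $\sigma(t)$ is elected by Lemma 2. Hence at least half of the tops are elected. ∎

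An agent is *open* to a non-top $x$ if she ranks $x$ above the tops of all other agents. By Lemma 2, at a critical profile every agent represented by a non-top $x$ is unsatisfied, belongs to $I$, and is open to $x$.

**Lemma 4.** *Let $P$ be critical, and let $x$ and $y$ be non-tops with $x\in f(P)$. Some sequence of moves leads to a profile that elects $y$, changes no top, and involves only agents who are open to $x$ at $P$.*

*Proof.* Suppose $x$ is elected and $y$ is not. By Lemma 1, some agent $j$ represented by $x$ prefers $x$ to $y$. Let her move to a ballot beginning $t_j,y,x$. If $y\in O_j$, then $y$ is now elected. Otherwise $x$ is still elected, and we repeat.

An agent who has moved prefers $y$ to $x$ and so never moves again. Hence the process ends. Just before her move, each mover has her original ballot and is open to $x$. Since no top changes, she is open to $x$ at $P$. ∎

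### 5.2 Non-tops are not elected

The next lemma is the main step. The difficulty is that when one of the agents represented by a non-top moves, the others may be replaced by different agents. We use an extremal argument to reach a situation in which the same two agents are always involved.

**Lemma 5.** *No critical profile elects a non-top.*

*Proof.* Suppose the critical profile $P^0$ elects a non-top. Fix a reference order on $A$. A *state* is a triple $(P,Z,F)$, where $P$ is reachable from $P^0$ by moves, $Z\subseteq I$, and $F\subseteq A\setminus T(P)$, such that:

1. $f(P)\cap F\ne\emptyset$;
2. every agent in $Z$ ranks all of $T(P)$ above all of $F$, and ranks $F$ in the reference order;
3. $|F|\ge 2|I\setminus Z|-2$.

The triple $(P^0,\emptyset,A\setminus T(P^0))$ is a state, because Lemma 3 gives $m-q\ge 4k-2\ge 2|I|-2$. Choose a state $(P,Z,F)$ with $|Z|$ maximal.

No agent in $Z$ is open to a member of $F$. Lemma 1 therefore gives $|I\setminus Z|\ge2$, and so $|F|\ge 2$. Let $x$ and $y$ be the last two members of $F$ in the reference order. By Lemma 4, we may assume that $x\in f(P)$.

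Write $\langle a_1,\dots,a_s\rangle$ for the ballot that begins with $a_1,\dots,a_s$, continues with the rest of $A\setminus F$, and ends with the rest of $F$, both in the reference order. A profile is *nearby* if it is reachable from $P$ by moves of agents outside $Z$ that change no top. An agent $h\in I\setminus Z$ is *parked* if her ballot is one of
$$\langle t_h,x\rangle,\quad \langle t_h,y\rangle,\quad \langle t_h,x,y\rangle,\quad \langle t_h,y,x\rangle .$$

*Claim. No nearby profile with at least three parked agents elects $x$ or $y$.*

Suppose such a profile $Q$ elects $x$; the case of $y$ is symmetric. Then $|I\setminus Z|\ge3$, so $|F|\ge4$, and the first member $e$ of $F$ differs from $x$ and $y$. We note that

$$\text{no nearby profile with a parked agent elects } e. \tag{1}$$

Indeed, if $Q'$ were such a profile with parked agent $h$, then $(Q',Z\cup\{h\},F\setminus\{x,y\})$ would be a state, contradicting maximality.

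Let $i$ be represented by $x$ at $Q$, so that $i\in I\setminus Z$. Let her move to $\langle t_i,e,x\rangle$. At least two agents remain parked, so $e$ is not elected by (1). Hence $x$ still represents $i$. By Lemma 1, it also represents another agent $j\in I\setminus Z$.

If $e\in O_j$, a move of $j$ to $\langle t_j,e\rangle$ would elect $e$ and leave at least one agent parked, contradicting (1). So $e\notin O_j$, and $j$ can move to $\langle e,x\rangle$. After this move, $x$ is still elected and $e$ is the top of $j$.

All agents in $Z\cup\{i\}$ rank $e$ above $x$, so none of them is now open to $x$. By Lemma 4, we can reach a profile $Q''$ that elects $y$ without changing their ballots or any further top. Then $(Q'',Z\cup\{i\},F\setminus\{e,x\})$ is a state. This contradicts maximality and proves the claim.

Return to $P$. Let an agent $i$ represented by $x$ move to $\langle t_i,x\rangle$. Then let another agent $j$ represented by $x$ move to $\langle t_j,x\rangle$. For $\alpha,\beta\in\{x,y,xy,yx\}$, write $[\alpha,\beta]$ for the profile in which $i$ reports $\langle t_i,\alpha\rangle$, $j$ reports $\langle t_j,\beta\rangle$, and all others report as in $P$. Call it *live* if it is nearby and elects $x$ or $y$.

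At a live profile, an elected $w\in\{x,y\}$ represents no third agent $h$. Otherwise $h$ could move to $\langle t_h,w\rangle$, contradicting the claim. By Lemma 1, $w$ therefore represents exactly $i$ and $j$. In particular, both agents can move, and only one of $x$ and $y$ is elected.

The profile $[x,x]$ is live and elects $x$. We argue in three steps.

- At $[x,x]$ we have $y\notin O_i$. Otherwise $[y,x]$ would be live and elect $y$, although $j$ is not open to $y$ there. So $[yx,x]$ is live and elects $x$.
- At $[yx,x]$ we have $y\in O_j$. Otherwise $[yx,yx]$ would be live and elect $x$, although both agents represented by $x$ prefer $y$. This would contradict Lemma 1.
- Thus $O_j$ contains both $x$ and $y$ at $[yx,x]$. It follows that $[yx,xy]$ is live and elects $x$, and that $[yx,y]$ is live and elects $y$.

A move of $i$ from $[yx,y]$ shows that $[y,y]$ is live and elects $y$. Repeat the three steps from $[y,y]$, exchanging $i$ with $j$ and $x$ with $y$. They show that $[yx,xy]$ elects $y$. So this live profile elects both $x$ and $y$, a contradiction. ∎

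### 5.3 Proof of Theorem 1

Let $i$ be unsatisfied at a critical profile $P$. If $O_i$ contained a non-top, she could get it elected by moving it to second place, contradicting Lemma 5. Together with Lemma 2, this gives
$$O_i=T(P)\setminus\{t_i\}. \tag{2}$$
Since $i$ is not powerless, $q\ge k+2$. Hence every critical profile has at least two unsatisfied agents.

Start from any critical profile. Since $m-q\ge 4k-2\ge 2k\ge q\ge k+2$, we can choose distinct non-tops $e_1,\dots,e_{k+2}$. We perform $k+2$ steps. In step $s$, an unsatisfied agent $i_s\notin\{i_1,\dots,i_{s-1}\}$ changes to a ballot beginning
$$e_s,\ e_{k+2},\ e_{k+1},\ \dots,\ e_{s+1}.$$
This is a move by (2).

After step $s$, every $i_r$ with $r<s$ is satisfied. Otherwise, by (2), she would be represented by her best alternative among the other agents' tops. That alternative is $e_s$, which is not elected because $i_s$ is unsatisfied. Since at least two agents are unsatisfied, a new agent is available for the next step.

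After step $k+2$, the alternatives $e_1,\dots,e_{k+1}$ are all elected, which is impossible. So every strategyproof and efficient rule satisfies (Q2).

It remains to derive (Q1). Its first half follows from efficiency. For the second half, suppose $|T(P)|>k$ and a non-top $x$ is elected. Let $c$ be a top that is not elected, and let all unsatisfied agents change to ballots with top $c$. By (Q2), the committee is unchanged. Now $x$ is still a non-top, and every agent it represents prefers $c$. This contradicts Lemma 1. ∎

## 6 Random Serial Dictatorship

For a permutation $\pi$ of $N$, let $P^\pi=(P_{\pi(1)},\dots,P_{\pi(n)})$. *Random serial dictatorship* (RSD) returns $\mathrm{SD}(P^\pi)$ for a uniformly random $\pi$. One might hope to obtain a different lottery by starting from a more balanced rule. This is not possible.

**Theorem 2.** *Let $m\ge 2k+1$, let $f$ be a quorum rule, and let $|T(P)|\ge k$. For uniformly random $\pi$, the committee $f(P^\pi)$ has the same distribution as $\mathrm{RSD}(P)$.*

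The proof rests on a fact about polynomials. For each $a\in A$, let $z_a$ be a nonempty finite tuple of real variables, and let $u_a$ denote their sum.

**Lemma 6.** *Let $k\ge 0$, $|A|\ge 2k+1$, and $c\neq0$. For each $k$-set $W\subseteq A$, let $\Delta_W$ be a polynomial in $(z_a)_{a\in W}$ that vanishes whenever $z_a=0$ for some $a\in W$. If $\sum_W\Delta_W=0$ on the hyperplane $\sum_a u_a=c$, then every $\Delta_W$ is zero.*

*Proof.* We use induction on $k$. The case $k=0$ is trivial.

Take $a\ne b$, and take values $v$ for $z_a$ and $v'$ for $z_b$ with the same sum $\lambda\ne c$. Evaluate the identity at $(z_a,z_b)=(v,0)$ and at $(0,v')$, and subtract. This gives
$$\sum_{V\subseteq A\setminus\{a,b\},\ |V|=k-1}\big[\Delta_{V\cup\{a\}}(z_V,v)-\Delta_{V\cup\{b\}}(z_V,v')\big]=0$$
whenever the remaining variables sum to $c-\lambda$. By induction, each bracket is zero. By continuity, this also holds for $\lambda=c$.

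Thus $\Delta_W$ depends only on the sums $u_a$, and its value is unchanged when one of these sums is transferred to an alternative outside $W$. Since $|A|>k$, such transfers connect any two placements of $k$ numbers on distinct alternatives. Hence $\Delta_W=\psi(u_W)$ for a single symmetric polynomial $\psi$, which is divisible by the product of its $k$ variables.

Number the alternatives, and apply $\prod_{s=1}^k(\partial_{2s-1}-\partial_{2s})$ to the identity $\sum_W\psi(u_W)=0$. These derivatives are tangent to the hyperplane. Only sets $W$ with one element in each pair $\{2s-1,2s\}$ contribute. With $\chi=\partial_1\cdots\partial_k\psi$, we obtain
$$\sum_{W}(-1)^{|W\cap\{2,4,\dots,2k\}|}\chi(u_W)=0,$$
where the sum is over these sets. This equation does not involve $u_{2k+1}$, so it holds for all $u_1,\dots,u_{2k}$.

Set $u_2=u_4=\dots=u_{2k}=0$. The alternating sum then retains exactly the monomials of $\chi$ that contain all $k$ variables, so there are none. Therefore every monomial of $\psi$ has some exponent equal to $1$.

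For a partition $\mu$ with $k-1$ positive parts, the monomial symmetric polynomial $M_{(\mu,1)}$ is a multiple of $\sum_s u_sM_\mu(u_{-s})$. We can therefore write $\psi(u_1,\dots,u_k)=\sum_s u_s\,\eta(u_{-s})$, where $\eta$ is symmetric and divisible by the product of its $k-1$ variables. On the hyperplane,
$$0=\sum_{|W|=k}\psi(u_W)=\sum_{|V|=k-1}\eta(u_V)\Big(c-\sum_{a\in V}u_a\Big).$$
By induction, every term on the right is the zero polynomial. Since $c\ne0$, we get $\eta=0$, and so $\psi=0$. ∎

*Proof of Theorem 2.* Introduce a variable $z_R$ for each ballot $R$, and let $z_a$ consist of the variables of the ballots with top $a$. For a committee $W$, define
$$\Gamma^f_W=\sum_{Q:\ f(Q)=W\subseteq T(Q)}\ \prod_{i\in N}z_{Q_i}.$$
By (Q1), $\sum_W\Gamma_W^f$ has one term for each profile with at least $k$ tops. So this sum is the same for all quorum rules.

Let $H$ be the set of agents whose tops at $Q$ lie in $W$. By (Q2), $f(Q)=W$ if and only if the partial profile $Q_H$ forces $W$. Sum over the ballots of the other agents, whose tops lie outside $W$. On the hyperplane $\sum_a u_a=1$, this shows that $\Gamma^f_W$ equals
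$$\Phi^f_W=\sum_{H,\,Q_H}\Big(\prod_{i\in H}z_{Q_i}\Big)\Big(1-\sum_{a\in W}u_a\Big)^{n-|H|}.$$
Here the sum is over all partial profiles that force $W$ and whose set of tops is exactly $W$.

The polynomials $\Delta_W=\Phi_W^f-\Phi_W^{\mathrm{SD}}$ satisfy the hypotheses of Lemma 6, so they are zero. Hence $\Gamma_W^f$ and $\Gamma_W^{\mathrm{SD}}$ agree on the hyperplane. Both are homogeneous of degree $n$, so they are equal. Comparing the coefficients of $\prod_i z_{P_i}$ shows that $f$ and SD elect $W$ on equally many rearrangements of $P$. ∎

A rule, or a lottery over rules, is *anonymous* if permuting the ballots does not change the distribution of its outcome.

**Corollary 1.** *Let $m\ge 6k-2$. Every anonymous lottery over strategyproof and efficient rules agrees with RSD on all profiles with at least $k$ tops. If $n>k$, no deterministic rule is anonymous, strategyproof, and efficient.*

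*Proof.* An anonymous lottery is unchanged by first permuting the ballots at random, so Theorems 1 and 2 give the first statement. The second follows because RSD is not deterministic on a profile with $k+1$ tops. ∎

## 7 Ruling Sets

A set of agents is *ruling* if at every profile at least one of its members is satisfied. A ruling set of size one is a dictator. For $k=1$ and $m\ge4$, Theorem 1 and the next theorem give the Gibbard–Satterthwaite theorem for efficient rules.

**Theorem 3.** *If $m\ge 2k+1$, every quorum rule has a ruling set of at most $k$ agents.*

*Proof.* If $n\le k$, take $N$. Otherwise, consider a profile in which $k$ agents have distinct tops forming a set $W$, and all others have the same ballot with top $c\notin W$. RSD elects $W$ with positive probability. By Theorem 2, $f$ elects $W$ at some rearrangement $P$. Let $K$ be the set of the $k$ agents satisfied at $P$.

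Give each $i\in K$ a second ballot, so that $c$ and the $2k$ tops of the ballots available to $K$ are all distinct. Consider the $2^k$ profiles in which each member of $K$ uses one of her two ballots and the other agents report as in $P$. Each of these profiles has $k+1$ tops, of which exactly one is omitted.

If the top of $i\in K$ is omitted, then by (Q2) it is again her top that is omitted after she switches ballots. Such profiles therefore come in pairs, and $c$ is omitted at an even number of profiles. So $c$ is omitted at some $P'\ne P$.

The partial profiles $P_K$ and $P'_K$ force different committees. If all of $K$ were unsatisfied at some profile $Q$, then (Q2) would give $f(P_K,Q_{-K})=f(Q)=f(P'_K,Q_{-K})$, a contradiction. ∎

The bound is tight up to a factor of two, even for polynomial-time rules.

**Theorem 4.** *Let $m\ge k+2$ and $n\ge k(\lfloor k/2\rfloor+1)$. There is a polynomial-time computable quorum rule in which every ruling set has at least $k/2$ agents.*

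*Proof.* For $\beta\in\{0,1\}^k$ and $1\le s\le k$, let
$$d_s(\beta)=\sum_{r<s}\beta_r-\sum_{r>s}\beta_r,\qquad h_s(\beta)=\lfloor d_s(\beta)/2\rfloor.$$
Since $s-k\le d_s\le s-1$, the function $h_s$ takes at most $\lfloor k/2\rfloor+1$ values. Assign a distinct agent to each pair $(s,h)$ with $h$ a value of $h_s$, and let $K(\beta)=\{(s,h_s(\beta)):1\le s\le k\}$.

Fix two alternatives $a$ and $b$. The *bit* of an agent is $1$ if she prefers $a$ to $b$, and $0$ otherwise. A profile *matches* $\beta$ if agent $(s,h_s(\beta))$ has bit $\beta_s$ for every $s$.

We claim that every profile matches exactly one string. Each of the $2^k$ strings is matched by a fraction $2^{-k}$ of all bit assignments. It thus suffices to find, for $\beta\ne\gamma$, an index $s$ with $\beta_s\ne\gamma_s$ and $h_s(\beta)=h_s(\gamma)$.

Consider the walk $S_s=\sum_{r\le s}(\beta_r-\gamma_r)$, with $S_0=0$. It is not constant, and
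$$d_s(\beta)-d_s(\gamma)=S_{s-1}+S_s-S_k.$$
There are three cases.

- If $S_k$ is odd, take a step $s$ at which the walk crosses $S_k/2$. Then $d_s(\beta)=d_s(\gamma)$.
- If both strings have even weight, then $h_s(\beta)=(d_s(\beta)-\beta_s)/2$, and likewise for $\gamma$. So $h_s(\beta)-h_s(\gamma)=S_{s-1}-S_k/2$. Take a step at which the walk leaves $S_k/2$.
- If both have odd weight, then $h_s(\beta)=(d_s(\beta)+\beta_s-1)/2$, and likewise for $\gamma$. So $h_s(\beta)-h_s(\gamma)=S_s-S_k/2$. Take a step at which the walk enters $S_k/2$.

This proves the claim.

The rule finds the matching string $\beta$ and runs serial dictatorship, with the agents of $K(\beta)$ first and the others in a fixed order. All of $K(\beta)$ is satisfied. An unsatisfied agent therefore cannot change $\beta$ and is never reached, so this is a quorum rule. Given the weight of $\beta$, the value $h_s(\beta)$ depends only on $\beta_s$ and $\sum_{r<s}\beta_r$. Hence $\beta$ can be found in polynomial time by dynamic programming.

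Now consider the $2k$ strings $1^j0^{k-j}$ and $0^j1^{k-j}$ with $1\le j\le k$. Their values of $d_s$ are as follows.

| | $j<s$ | $j\ge s$ |
|---|---|---|
| $1^j0^{k-j}$ | $j$ | $2s-1-j$ |
| $0^j1^{k-j}$ | $2s-1-k-j$ | $j-k$ |

Each integer from $s-k$ to $s-1$ occurs exactly twice. So each agent lies in $K(\beta)$ for at most four of these strings, and any set of fewer than $k/2$ agents is disjoint from some $K(\beta)$.

Give the agents of this $K(\beta)$ the bits $\beta$ and distinct tops outside $\{a,b\}$. Give all other agents top $a$. Only the agents of $K(\beta)$ are satisfied, so the set is not ruling. ∎

## 8 Few Alternatives

The bound $6k-2$ in Theorem 1 cannot be replaced by $k$ plus a constant.

**Theorem 5.** *For $k\in\{5,9,13,\dots\}$, $n=k+1$, and $m=(3k+1)/2$, there is a strategyproof and efficient rule that is not a quorum rule.*

*Proof.* Let $r=(k-1)/2$, which is even. Split the agents into sets $J$ and $U$ of size $r+1$. Among the $3r+2$ alternatives, fix distinct $a_i$ for $i\in J$, and a set $X$ of $r$ further alternatives.

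The cube $\{0,1\}^U$ with the vertices $\mathbf 0$ and $\mathbf 1$ removed has a perfect matching. Indeed, these two vertices have opposite parity, so deleting them from a Hamiltonian cycle leaves paths with even numbers of vertices. Fix such a matching.

Call $i\in J$ *covered* if the second choices of the other $r$ agents of $J$ form the set $X$. Call a profile *special* if $t_i=a_i$ for all $i\in J$ and some agent of $J$ is covered. This depends only on the ballots of $J$.

If there are at most $k$ tops, the rule elects them all. Otherwise all tops are distinct. Let $v\in\{0,1\}^U$ indicate which agents of $U$ have their top in $X$. Then $v\neq\mathbf 1$, and there are three cases.

1. If the profile is not special, elect all tops except that of a fixed agent of $U$.
2. If it is special and $v\ne\mathbf 0$, elect all tops except that of the agent whose coordinate changes along the matching edge at $v$.
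3. If it is special and $v=\mathbf 0$, the set of tops is $A\setminus X$. Let $i$ be covered.
   - If her second choice is outside $X$, she is the only covered agent. Elect all tops except $a_i$.
   - If her second choice is $b\in X$, exactly one other agent $j\in J$ has second choice $b$, and the covered agents are $i$ and $j$. Elect $b$ and all tops except $a_i$ and $a_j$.

The last outcome violates (Q1), but it is efficient. The satisfied agents need their $k-1$ tops, and $b$ is the only alternative that both $i$ and $j$ like at least as much as $b$. All other outcomes satisfy (Q1) and are efficient too.

For strategyproofness, consider an unsatisfied agent. If she is in $U$, then whatever she reports, the rule elects the $k$ tops of the others. If she is some $i\in J$, then case 3 applies, she is covered, and her second choice is elected. Any report with top $a_i$ leaves her covered in case 3, so $a_i$ is omitted. Under any other report, $a_i$ is a non-top and only tops are elected. In neither case does she gain. ∎

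## 9 Conclusions

For strict preferences and $m\ge 6k-2$, we characterized the strategyproof and Pareto optimal committee rules under the 'best' extension. Serial dictatorship can be made fairer in one sense: its dictator can be replaced by a ruling set whose minimum size is linear in $k$. That size never exceeds $k$, however, and once roles are assigned at random the difference disappears.

Several questions remain. The exact threshold on $m$ is open, and Theorems 1 and 5 leave a factor of about four. We do not know whether efficiency can be weakened to the first half of (Q1), or what the characterization is when ballots have ties. Finally, Corollary 1 concerns lotteries over deterministic strategyproof rules. It would be interesting to know whether it extends to randomized rules that are strategyproof only in expectation.

## References

- A. Abdulkadiroğlu and T. Sönmez. Random serial dictatorship and the core from random endowments in house allocation problems. *Econometrica*, 1998.
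- N. Alon, F. Fischer, A. D. Procaccia, and M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. *TARK*, 2011.
- A. Ambainis, M. Kokainis, and R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. *CCC*, 2016.
- H. Aziz, J. Lang, and J. Monnot. Computing and testing Pareto optimal committees. arXiv:1803.06644, 2018.
- S. Bade. Random serial dictatorship: The one and only. *Mathematics of Operations Research*, 2020.
- S. Barberà, J. Massó, and A. Neme. Voting by committees under constraints. *Journal of Economic Theory*, 2005.
- S. Barberà and B. Peleg. Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 1990.
- I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. *STOC*, 2005.
- J. Duggan and T. Schwartz. Strategic manipulability without resoluteness or shared beliefs: Gibbard–Satterthwaite generalized. *Social Choice and Welfare*, 2000.
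- D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014.
- A. Gibbard. Manipulation of voting schemes: A general result. *Econometrica*, 1973.
- R. Kothari, D. Racicot-Desloges, and M. Santha. Separating decision tree complexity from subcube partition complexity. arXiv:1504.01339, 2015.
- E. Miyagawa. Locating libraries on a street. *Social Choice and Welfare*, 2001.
- S. Özyurt and M. R. Sanver. Strategy-proof resolute social choice correspondences. *Social Choice and Welfare*, 2008.
- A. Reffgen. Generalizing the Gibbard–Satterthwaite theorem: Partial preferences, the degree of manipulation, and multi-valuedness. *Social Choice and Welfare*, 2011.
- A. Reffgen and L.-G. Svensson. Strategy-proof voting for multiple public goods. *Theoretical Economics*, 2012.
- M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. *Journal of Economic Theory*, 1975.
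- A. Sen. Another direct proof of the Gibbard–Satterthwaite theorem. *Economics Letters*, 2001.
- T. Walsh. Strategy proof mechanisms for facility location with capacity limits. arXiv:2009.07986, 2020.
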